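# Private Information Retrieval with Side Information from a Dishonest Server: The Forgery Threshold at Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kadhe et al. showed that a user who holds $M$ of the $K$ messages on a single server can privately retrieve another one by downloading $\lceil K/(M+1)\rceil$ messages, because the server does not know which messages the user holds. We ask whether the same ignorance lets the user catch a server that lies. We consider one-round schemes with long messages, uniform priors, and queries that do not depend on the message contents. The server is computationally unbounded, and $\varepsilon$ is the permitted probability of accepting a wrong message.

When $(M+1)\mid K$, we prove that the download $K/(M+1)$ remains achievable if and only if $\varepsilon\ge 1/(M+1)$. Below this threshold the download grows by a factor of at least $1+(1-(M+1)\varepsilon)/5$, and no scheme reaches $\varepsilon\le 1/(e(M+1))$. For $M=1$ and $6\mid K$ we find the exact tradeoff for all $\varepsilon\ge \frac14+\frac1{2K}$. When the demand and the side information must be hidden jointly, we find the capacity for all $K$, $M$ and $\varepsilon$. Finally, for $(M+1)\mid K$, the threshold cannot be attained at capacity by linear schemes, nor with a bounded number of extra bits.

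## I. Introduction

In Private Information Retrieval (PIR), a user fetches one of $K$ messages without disclosing which. With one server, perfect privacy requires downloading everything [2]. Kadhe, Garcia, Heidarzadeh, El Rouayheb and Sprintson [1] showed that side information changes this. Suppose the user wants $X_W$ and already holds $X_S$, for a random set $S$ of $M$ indices unknown to the server. Then the optimal download is $\lceil K/(M+1)\rceil$ messages if $W$ must be hidden, and $K-M$ messages if $(W,S)$ must be hidden.

These results assume that the server answers truthfully. A user with no prior knowledge of the database has to assume this, since it has nothing to compare the answer with. The user of [1] does have something: $M$ true messages in secret positions. We ask how much protection these messages give, and whether they can give it while also being spent on reducing the download.

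**Example 1.** Let $K=2$ and $M=1$, with $t$-bit messages.

1. *Download $X_1\oplus X_2$.* This costs $t$ bits. A server that flips one bit deceives the user with certainty.
2. *Download both messages and check the known one.* This costs $2t$ bits. The server must guess which message to corrupt, and it succeeds with probability $1/2$.
3. *Download an integer sum.* Represent the messages by nearly orthogonal lattice vectors $v_1,v_2$ of squared length about $s$. Download $y=v_1+v_2$, with no modular reduction. A user holding $v_i$ tests that $\|y\|^2\approx2s$ and $\langle y,v_i\rangle\approx s$. If $y$ passes for both values of $i$, then
$$\|y-v_1-v_2\|^2\approx 2s-4s+2s=0 .$$
Short checksums turn this into equality. So no answer deceives both possible users, and the server again succeeds with probability at most $1/2+o(1)$. The cost is $t+o(t)$ bits. ∎

### A. Our Contributions

We study the least download at which a wrong message is accepted with probability at most $\varepsilon$, in the one-round model of Section II.

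One attack is always available: the server replaces some messages and hopes that they include the demand and miss the side information. We show that any scheme built from integer linear combinations can be modified, at no loss of rate, so that this is essentially the only attack.

We then show that a small download makes this attack stronger, since the query of an efficient scheme tells the server which messages to replace. This converse holds for nonlinear schemes. For $(M+1)\mid K$, the two results meet at the threshold $1/(M+1)$.

Below the threshold we obtain exact tradeoffs for $M=1$, and for a natural class of schemes when $M$ is odd, under the conditions of Theorem 2. For $M\ge2$, the unrestricted tradeoff below the threshold remains open.

### B. Related Work

Later work on PIR with side information treats several servers [3], partly private side information [4], and leaky privacy [5], with truthful answers. Information-theoretic verification of PIR answers has been studied with several servers, not all of which cheat [6], [7]. The single-server schemes of [8] use a trusted digest and computational assumptions. We know of no earlier work on verification from the uncoded side information of [1].

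Our scheme draws on three earlier ideas.

- The polytope codes of Kosut, Tong and Tse [9] use integer combinations and second-order statistics to expose corrupt nodes in a network with an honest source.
- Graves and Wong [10] detect a cheating relay on an adder channel by statistical tests against the receiver's own symbols.
- Alon, Moitra and Sudakov [11], building on work of Fox and Loh, decompose nearly complete graphs into large induced matchings. The geometry in Example 1 is essentially theirs.

In our problem the source itself is dishonest, and the tests are divided among many possible users, only one of whom exists.

Our converse uses the acyclic-subgraph bound of index coding [12], as does [1]. It also uses the Caro–Wei random-order method, in the form for digraphs given in [13].

## II. Problem Formulation

Fix $1\le M<K$, and write
$$n=M+1,\qquad g=K/n .$$
The server stores independent uniform $t$-bit messages $X=(X_1,\dots,X_K)$. A *pair* $(w,S)$ consists of an $M$-set $S\subset[K]$ and an index $w\notin S$. We call $w$ its *head* and $S\cup\{w\}$ its *block*. The user's pair $(\mathbf W,\mathbf S)$ is uniform over all pairs and independent of $X$.

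The user computes a query $Q$, in a finite alphabet, from its pair and private randomness. The honest answer is $A=f(Q,X)$. From the received answer, $X_{\mathbf S}$, its pair and its randomness, the user either outputs a message or rejects. The definition in [1] also allows $Q$ to depend on the contents of $X_{\mathbf S}$. The schemes there do not use this freedom, and we exclude it.

A scheme is judged by the following criteria.

1. **Correctness.** On the honest answer, the user always outputs $X_{\mathbf W}$.
2. **Privacy.** The scheme is *$W$-private* if $I(\mathbf W;Q)=0$, and *$(W,S)$-private* if $I(\mathbf W,\mathbf S;Q)=0$. For our queries these are the conditions of [1]. The server does not observe whether the user rejects.
3. **Forgery probability.** A dishonest server may send any randomized function of $(Q,X)$. We write $P_f$ for the largest probability with which it can make the user output a message other than $X_{\mathbf W}$.

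**Definition 1.** The cost $D_W(\varepsilon)$ is the infimum of $\limsup H(A)/t$ over sequences of $W$-private schemes with $t\to\infty$ and $\limsup P_f\le\varepsilon$. It is $\infty$ if there is no such sequence. The cost $D_{W,S}(\varepsilon)$ is defined likewise. The capacities are the reciprocals of these costs.

A scheme is *linear* if the messages are vectors over a finite field and each map $f(q,\cdot)$ is linear. We mark the costs of linear schemes by the superscript "lin". A scheme is *symmetric* if the law of its query depends on the user's pair only through its block. When $n\mid K$, both single-server schemes of [1] are symmetric.

A set $E\subseteq[K]$ *isolates* $(w,S)$ if $w\in E$ and $S\cap E=\emptyset$. For a distribution $\lambda$ on pairs, let
$$\varphi(\lambda)=\max_{E}\ \lambda\{\text{pairs isolated by }E\}.$$
For the uniform distribution this equals
$$\varepsilon_0=\varepsilon_0(K,M)=\max_{1\le k\le K}\ \frac kK\cdot\frac{\binom{K-k}{M}}{\binom{K-1}{M}} .$$
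We have
$$\frac1{en}<\varepsilon_0\le\frac1n .$$
For the lower bound, put each index in $E$ independently with probability $1/n$. For the upper bound, note that $E$ isolates at most one of the $n$ pairs with a given block.

## III. Main Results

The first theorem locates the point at which verification begins to cost download.

**Theorem 1.** *For all $1\le M<K$:*

(a) *$D_W(\varepsilon)=\infty$ for $\varepsilon<\varepsilon_0$.*

(b) *$D_W(\varepsilon)=\lceil K/n\rceil$ for $\varepsilon\ge\lceil K/n\rceil/K$.*

(c) *For every $\varepsilon$,*
$$D_W(\varepsilon)\ge\frac Kn\Big(1+\frac{1-n\varepsilon}{5}\Big).$$

*In particular, if $n\mid K$, then $D_W(\varepsilon)=K/n$ if and only if $\varepsilon\ge1/n$.*

The second theorem concerns the range below the threshold. In the range of its part (b), the penalty in Theorem 1(c) is therefore tight up to the constant 5.

**Theorem 2.**

(a) *If $M=1$, $6\mid K$ and $\varepsilon\ge\frac14+\frac1{2K}$, then*
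$$D_W(\varepsilon)=K\max\{1/2,\ 1-\varepsilon,\ 2-4\varepsilon\}.$$

(b) *If $n$ is even, $3n\mid K$ and $\frac2{3n}\le\varepsilon\le\frac1n$, then the optimal cost of symmetric $W$-private schemes is $\frac Kn(2-n\varepsilon)$.*

Under joint privacy, the best possible protection costs nothing.

**Theorem 3.** *For all $1\le M<K$, we have $D_{W,S}(\varepsilon)=K-M$ if $\varepsilon\ge\varepsilon_0$, and $D_{W,S}(\varepsilon)=\infty$ otherwise.*

Our capacity-achieving schemes are nonlinear and download $O(t/\log t)$ extra bits. The last theorem shows that nonlinearity is necessary, and that the overhead must be unbounded.

**Theorem 4.**

(a) *For every $\varepsilon<1$, we have $D^{\rm lin}_{W,S}(\varepsilon)>K-M$ and $D^{\rm lin}_W(\varepsilon)>K/n$.*

(b) *If $n\mid K$ and $1/n\le\varepsilon\le1/2$, then*
$$\frac Kn\Big(1+\frac1{108\,n\varepsilon}\Big)\le D_W^{\rm lin}(\varepsilon)\le\frac Kn\Big(1+\frac2{n\varepsilon}\Big).$$

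(c) *If $n\mid K$, then every sequence of $W$-private schemes with $t\to\infty$ and $H(A)\le Kt/n+O(1)$ has $\liminf P_f\ge 1/n+1/K$.*

## IV. $W$-Privacy Problem

For a query $q$ of positive probability, let $\lambda_q$ be the conditional law of the user's pair, and let $D_q=H(A\mid Q=q)/t$. Then $H(A)/t\ge\mathbb E D_Q$. Under $W$-privacy, the head of a pair drawn from $\lambda_q$ is uniform on $[K]$.

A family of pairs $(w_i,S_i)$ with distinct heads is *acyclic* if the digraph with an arc $w_i\to w_k$ whenever $w_k\in S_i$ has no directed cycle. All our converses start from the following facts.

**Proposition 1.** *In every scheme:*

1. *If the server sends the honest answer for a database $X'$ with $X'_{\mathbf S}=X_{\mathbf S}$, the user outputs $X'_{\mathbf W}$. Consequently $P_f\ge\mathbb E\varphi(\lambda_Q)\ge\varepsilon_0$.*
2. *Every acyclic family in the support of $\lambda_q$ has at most $D_q$ members.*

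*Proof.* In part 1, the user's view is that of an honest execution on $X'$, so correctness fixes its output. Given $q$, the server can change exactly the messages in a set $E$ attaining $\varphi(\lambda_q)$. This deceives every pair isolated by $E$. Using the same best set for all $q$ already gives $\varepsilon_0$.

Part 2 is the bound of [12]. Fix the messages that are not heads. The answer then determines the heads' messages one at a time, in reverse topological order. ∎

Part 1 proves Theorem 1(a).

### A. Converse for Theorem 1

Fix a query $q$ of a $W$-private scheme, and write $D_q=g(1+\eta)$. Call a set $E$ *separated* if each $w\in E$ is the head of a pair in the support of $\lambda_q$ that $E$ isolates.

**Lemma 1.** *We have $D_q\ge\lceil g\rceil$. Moreover, there is a random separated set $E$ such that:*

1. *$\mathbb P(w\in E)\le1/n$ for every $w$;*
2. *$\mathbb E|E|\ge g(1-\eta)$;*
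3. *$E$ isolates an independent pair drawn from $\lambda_q$ with probability at least $(1-5\eta)/n$.*

*Proof.* For each $w$, draw two sets $S_w,S'_w$ from $\lambda_q(\cdot\mid w)$. Draw also a uniform ordering of $[K]$. All these choices are independent. Define
$$O=\{w: w\text{ precedes all of }S_w\},\qquad O'=\{w: w\text{ precedes all of }S'_w\},$$
$$J=\{w: w\text{ precedes every }v\text{ with }w\in S_v\},\qquad E=O\cap J .$$

Each $w$ lies in $O$ with probability $1/n$. This gives property 1 and $\mathbb E|O|=g$. The pairs $(w,S_w)$ with $w\in O$ are acyclic, so $D_q\ge\lceil g\rceil$.

If $w\in E$ and $v\in S_w$, then $w$ precedes $v$, so $v\notin J$. Hence $E$ isolates $(w,S_w)$, and $E$ is separated.

*Property 2.* The pairs $(w,S_w)$ with $w\in O\cup J$ are also acyclic. Indeed, the latest vertex of a cycle has an earlier out-neighbor and an earlier in-neighbor, so it lies in neither set. Thus $|O\cup J|\le D_q$.

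Let $d_w$ be the number of $v$ with $w\in S_v$. These numbers average $M$, so convexity gives
$$\mathbb E|J|=\mathbb E\sum_w\frac1{1+d_w}\ge g .$$
Therefore $\mathbb E|E|\ge2g-D_q=g(1-\eta)$.

*Property 3.* We first show that the two samples nearly agree. The set $O\cup O'$ carries an acyclic family: use $S_w$ for $w\in O$ and $S'_w$ otherwise, so that all arcs point forward. Since $\mathbb E|O'|=g$, we get $\mathbb E|O\setminus O'|\le\eta g$.

Put $k_w=|S'_w\setminus S_w|\le M$. Given the sampled sets,
$$\mathbb P(w\in O\setminus O')=\frac1n-\frac1{n+k_w}\ge\frac{k_w}{2n^2}.$$
Hence
$$\sum_w\mathbb Ek_w\le2n^2\eta g. \tag{1}$$

Next, given the sampled sets, two distinct indices $w,v$ both lie in $O$ with probability at most $2/n^2$. To see this, suppose $w$ precedes $v$ and $v\in O$. Then $w\notin S_v$, and $w,v$ are the first and second of the $n+1$ indices in $\{w,v\}\cup S_v$. This has probability at most $1/(n(n+1))$. The other order is symmetric.

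If $w\in E$ but $E$ does not isolate $(w,S'_w)$, then some $v\in S'_w\setminus S_w$ lies in $E\subseteq O$. By (1), the expected number of such $w$ is at most $4\eta g$. So on average $E$ isolates at least $g(1-5\eta)$ of the $K$ pairs $(w,S'_w)$.

For uniform $w$, the pair $(w,S'_w)$ has law $\lambda_q$ and is independent of $E$. Dividing by $K$ gives property 3. ∎

**Corollary 1 (Converse of Theorem 1).** *Every $W$-private scheme satisfies*
$$\frac{H(A)}t\ge\max\Big\{\lceil g\rceil,\ g\Big(1+\frac{1-nP_f}5\Big)\Big\}.$$

*Proof.* Lemma 1 gives $D_q\ge\lceil g\rceil$ and $n\varphi(\lambda_q)\ge1-5(D_q/g-1)$. Average over $q$ and apply Proposition 1. ∎

### B. Achievability for Theorem 1

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. A *template* of length $D$ consists of an integer matrix $G$ with rows $G_1,\dots,G_D\in\mathbb Z^K$ and a distribution $\lambda$ on pairs. We require that the head is uniform under $\lambda$, and that each pair $(w,S)$ in the support of $\lambda$ has a real relation
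$$e_w=\sum_{a=1}^D\alpha_aG_a+\sum_{i\in S}\beta_ie_i. \tag{2}$$

Fix one relation for each such pair. Let $\Lambda\ge1$ be an integer that bounds the $\ell_1$-norms of all rows $G_a$ and all coefficient vectors $(\alpha,\beta)$. For a large integer $b$, set
$$L=2^b,\quad d=L^8,\quad t=bd,\quad \tau=L^7,\quad\rho=4\Lambda^4\tau,\quad s=\frac{d(L^2-1)}{12}.$$

Identify messages with elements of $\mathbb Z_L^d$, and let
$$\Omega=\Big\{-\tfrac{L-1}2,\,-\tfrac{L-3}2,\dots,\tfrac{L-1}2\Big\}^d .$$
A Hamming ball of radius $\rho$ in $\Omega$ has at most $(dL)^\rho$ points. Greedy coloring therefore gives a map $h$ on $\Omega$, with at most $(dL)^\rho$ values, that distinguishes any two distinct points at Hamming distance at most $\rho$.

**Sum and Test PIR Scheme.**

*Step 1 (relabeling).* The user sends a permutation $\pi$ of $[K]$, chosen with probability proportional to $\lambda(\pi^{-1}\mathbf W,\pi^{-1}\mathbf S)$. Permutations act transitively on pairs, so the normalizing constant does not depend on the user's pair. Thus, given $\pi$, the relabeled pair has law $\lambda$. We use the new labels from now on.

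*Step 2 (shift).* Independently, the user sends a $K\times d$ array $Z$ over $\mathbb Z_L$ whose columns are uniform and pairwise independent. A seed of $O(\log t)$ bits suffices: evaluate a random affine function on $\mathbb F_{2^{(K+8)b}}$ at $d$ distinct points, and keep $Kb$ bits of each value.

Let $v_i\in\Omega$ be $X_i+Z_i \bmod L$, with $(L-1)/2$ subtracted from each coordinate. Call $(v_1,\dots,v_K)$ *typical* if
$$|\langle v_i,v_k\rangle-s\langle e_i,e_k\rangle|\le\tau\qquad\text{for all }i,k .$$

*Step 3 (answer).* In the typical case, the server sends the *short answer*. It consists of the vectors $y_a=\sum_iG_{ai}v_i$ for $a\in[D]$, and the checksums $h_i=h(v_i)$ for $i\in[K]$. Otherwise the server sends the whole database.

*Step 4 (tests).* Let the user's pair be $(w,S)$. It rejects malformed answers. If it receives a database, it outputs entry $w$ when the entries in $S$ are correct, and rejects otherwise.

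If it receives a short answer, it assigns the *label* $G_a$ to $y_a$ and the label $e_i$ to $v_i$. Write $\bar p$ for the label of $p$. The user checks that:

- **(T1)** $|\langle p,p'\rangle-s\langle\bar p,\bar p'\rangle|\le\Lambda^2\tau$ for all $p,p'$ among the $y_a$ and the $v_i$ with $i\in S$;
- **(T2)** $h(v_i)=h_i$ for all $i\in S$;
- **(T3)** the vector $\hat v=\sum_a\alpha_ay_a+\sum_{i\in S}\beta_iv_i$ lies in $\Omega$, and $h(\hat v)=h_w$.

If all three tests pass, it removes the shift from $\hat v$ and outputs the result. Otherwise it rejects.

The next lemma says that a short answer commits the server as firmly as sending a whole database would.

**Lemma 2.** *Suppose $(v_1,\dots,v_K)$ is typical. For every answer, honest or not, there is a database $X'$ such that every pair $(w,S)$ in the support of $\lambda$ that accepts has $X'_S=X_S$ and outputs $X'_w$.*

*Proof.* This is clear if the answer is a database, or if no pair accepts. Otherwise, let $U$ be the union of the sets $S$ over all accepting pairs.

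The inequality in (T1) then holds for all $p,p'$ among the $y_a$ and the $v_i$ with $i\in U$:

- for two vectors $y_a,y_{a'}$, every accepting pair checks it;
- for $y_a$ and $v_i$, an accepting pair with $i\in S$ checks it;
- for $v_i$ and $v_k$, it follows from typicality.

Expanding the square, we see that any real combination of these vectors satisfies
$$\sum_pc_p\bar p=0\quad\Longrightarrow\quad\Big\|\sum_pc_pp\Big\|^2\le\|c\|_1^2\,\Lambda^2\tau. \tag{3}$$

Fix an index $w$. Its *candidates* are the vectors $\hat v$ computed by accepting pairs with head $w$, together with $v_w$ if $w\in U$. By (2), each candidate is a combination whose labels sum to $e_w$ and whose coefficients have $\ell_1$-norm at most $\Lambda$. By (3), two candidates are at squared distance at most $4\Lambda^4\tau=\rho$.

Candidates lie in $\Omega$, so their differences are integer vectors. Their Hamming distance is therefore at most $\rho$. By (T2) and (T3), all candidates have checksum $h_w$, so they coincide.

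Let $X'_w$ be the message corresponding to this common candidate. If $w$ has no candidate, put $X'_w=X_w$. ∎

**Lemma 3.** *For a fixed template of length $D$, the Sum and Test scheme is correct and $W$-private, and*
$$H(A)\le Dt+O(t/\log t),\qquad P_f\le\varphi(\lambda)+K^2/L^2 .$$
*The bound on the forgery probability holds even for each fixed database.*

*Proof.* An honest short answer passes (T1) by typicality and bilinearity. By (2) it gives $\hat v=v_w$, so it passes the other tests too. Given the query, the head is uniform, which is $W$-privacy.

Fix the database. Each $\langle v_i,v_k\rangle$ has mean $s\langle e_i,e_k\rangle$. It is a sum of $d$ pairwise independent terms bounded by $L^2$, so its variance is at most $L^{12}$. By Chebyshev's inequality and a union bound, the atypical case has probability at most $K^2/L^2$.

In the typical case, Lemma 2 shows that every deceived pair is isolated by $E=\{i:X'_i\ne X_i\}$. This set is determined by the query, the database and the server's answer. Given these, the user's pair has law $\lambda$. This proves the bound on $P_f$.

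Each coordinate of $y_a$ takes at most $\Lambda L$ values, and each checksum has at most $9b\rho=O(t/L)$ bits. Hence
$$H(A)\le1+Dd\,(b+\log_2\Lambda)+O(t/L)+\frac{K^2}{L^2}\,Kt .$$
Since $d=t/b$ and $b=\Theta(\log t)$, the bound on $H(A)$ follows. ∎

Choosing between two templates by a coin announced in the query averages their costs and their forgery bounds. We refer to this as *time sharing*.

**Corollary 2 (Achievability of Theorem 1).** *$D_W(\varepsilon)\le\lceil g\rceil$ for $\varepsilon\ge\lceil g\rceil/K$.*

*Proof.* We use the Partition and Code pattern of [1]. Split $[K]$ into $\lceil g\rceil$ parts of size at most $n$, and let the rows of $G$ be their indicator vectors. Choose $w$ uniformly. Let $S$ be the rest of its part, padded to size $M$ if necessary.

A set $E$ isolates at most one head in each part, so $\varphi(\lambda)\le\lceil g\rceil/K$. Apply Lemma 3. ∎

This completes the proof of Theorem 1.

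**Remark.** When $n\mid K$, Lemma 2 shows that an answer deceiving one pair of this template is rejected by the other $M$ pairs with the same block. So, up to $o(1)$, every strategy is caught at least $M$ times as often as it succeeds. No scheme has better odds: replacing one fixed message succeeds with probability $1/K$ and is caught with probability at most $M/K$.

### C. Converse for Theorem 2

*Part (a).* Fix $q$, and draw an arc $w\to v$ whenever $(w,\{v\})$ is in the support of $\lambda_q$. Every vertex has an outgoing arc, and there are no loops.

Call a strongly connected component *closed* if no arc leaves it, and let $c$ be the number of closed components. Each has at least two vertices, so $c\le K/2$.

Choose a root in each closed component. For every other vertex, take the first arc of a shortest path to the set of roots. These pairs are acyclic, so $D_q\ge K-c$.

We now bound $\varphi(\lambda_q)$ in two ways. First, the set of roots isolates every pair in the support whose head is a root. So $\varphi(\lambda_q)\ge c/K$.

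Second, split each closed component at random into two parts whose sizes differ by at most one. Put one part, chosen by a fair coin, into $E$. Put each remaining vertex into $E$ by an independent fair coin.

An arc inside a closed component of size $m$ is isolated with probability
$$\frac{\lfloor m^2/4\rfloor}{m(m-1)}\ge\frac{m+1}{4m}.$$
Every other arc is isolated with probability $1/4$. Each head has mass $1/K$, so $\varphi(\lambda_q)\ge(K+c)/(4K)$.

Combining these bounds gives
$$D_q\ge K\max\{1/2,\ 1-\varphi(\lambda_q),\ 2-4\varphi(\lambda_q)\}.$$
Average each of the three inequalities over $q$, and apply Proposition 1.

*Part (b).* In a symmetric scheme, the head under $\lambda_q$ is uniform within the block $B$. By $W$-privacy, $\mathbb P(i\in B)=n/K$ for every $i$.

Let $E$ be a minimal set meeting every block in the support. By minimality, each $w\in E$ is the only element of $E$ in some block. By symmetry, that block with head $w$ is in the support. These pairs are acyclic, so $|E|\le D_q$.

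Since $|B\cap E|\ge1$ always,
$$n\varphi(\lambda_q)\ge\mathbb P(|B\cap E|=1)\ge2-\mathbb E|B\cap E|\ge2-D_q/g .$$
Averaging over $q$ gives $H(A)/t\ge g(2-nP_f)$. ∎

### D. Achievability for Theorem 2

**Lemma 4.** *Let $n=Tj$ and $K=j(m_1+\dots+m_k)$, where all the parameters are positive integers and each $m_i\ge T$. There is a template, giving a symmetric scheme, with*
$$D=\sum_i(m_i-T+1),\qquad\varphi(\lambda)\le\frac1K\sum_im_i\,\varepsilon_0(m_i,T-1).$$

*Proof.* Split $[K]$ into cells of size $j$, and group the cells into clusters of $m_1,\dots,m_k$ cells. Choose a cluster with probability proportional to its size. Let the block be the union of $T$ uniformly chosen cells of that cluster, and let the head be uniform in the block.

For a cluster with cells numbered $1,\dots,m$, take one row for each $a=0,\dots,m-T$. This row equals $u^a$ on cell $u$ and vanishes outside the cluster. Some polynomial of degree $m-T$ vanishes exactly at the $m-T$ cells not chosen. This gives the relation (2).

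Now fix $E$ and condition on the cluster. For a pair to be isolated, the head's cell must meet $E$ and the other $T-1$ chosen cells must miss it. This has probability at most $\varepsilon_0(m,T-1)$. The head must also be the only element of $E$ in its cell, which has conditional probability at most $1/j$. The cluster has probability $mj/K$, and summing over clusters gives the bound. ∎

We apply Lemma 4 with $T=2$. For odd $m$ we have $\varepsilon_0(m,1)=(m+1)/(4m)$.

Clusters of three cells achieve $(\varepsilon,D)=\big(\frac2{3n},\frac43g\big)$. Corollary 2 achieves $\big(\frac1n,g\big)$, also by a symmetric scheme. Time sharing proves part (b).

For $M=1$, these two points are $\big(\frac13,\frac{2K}3\big)$ and $\big(\frac12,\frac K2\big)$. Two clusters of odd sizes $3$ and $K-3$ achieve $\big(\frac14+\frac1{2K},\,K-2\big)$. Time sharing between consecutive points proves part (a). ∎

## V. $(W,S)$-Privacy Problem

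### A. Converse for Theorem 3

Proposition 1 excludes $\varepsilon<\varepsilon_0$. Under $(W,S)$-privacy, every pair is in the support of $\lambda_q$. The $K-M$ pairs with a common set $S$ are acyclic, so $D_q\ge K-M$, as in [1]. ∎

### B. Achievability for Theorem 3

Apply Lemma 4 with $j=1$, $T=n$ and a single cluster of $K$ cells. This is an integer version of the MDS scheme of [1].

The distribution $\lambda$ is uniform on pairs, so the query is independent of $(\mathbf W,\mathbf S)$. The template has length $K-M$ and $\varphi(\lambda)=\varepsilon_0$. Lemma 3 completes the proof. ∎

## VI. Linear Schemes and Bounded Overhead

### A. Converse for Linear Schemes

Let the messages lie in $\mathbb F^\ell$, with $|\mathbb F|^\ell=2^t$. Fix $q$, and write $f(q,x)=\Gamma x$. The image of $\Gamma$ has dimension $D_q\ell$. The weakness of a linear scheme is that one false answer can imitate several different replacements at once.

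**Lemma 5.** *Let $E_1,\dots,E_r$ be separated sets. There are random vectors $\delta^1,\dots,\delta^r\in(\mathbb F^\ell)^K$, with $\delta^i$ supported on $E_i$, such that $\Gamma\delta^1=\dots=\Gamma\delta^r$ and*
$$\mathbb E\,\big|\{w\in E_i:\delta^i_w=0\}\big|\le\sum_{k\ne i}(D_q-|E_k|)+K2^{-t}.$$

*Proof.* The map $\Gamma$ is injective on vectors supported on a separated set $E$. Indeed, suppose $\delta$ is such a vector with $\Gamma\delta=0$, and $E$ isolates a pair $(w,S)$ in the support. That user cannot distinguish $x$ from $x+\delta$, so $\delta_w=0$.

Let $V_i$ be the image of the vectors supported on $E_i$. It has dimension $|E_i|\ell$. The intersection $V=\bigcap_iV_i$ therefore satisfies, for each $i$,
$$\frac{\dim V}{\ell}\ge|E_i|-\sum_{k\neq i}(D_q-|E_k|).$$

Choose $z$ uniformly in $V$, and let $\delta^i$ be its preimage supported on $E_i$. Fix $i$, and let $r_w\le\ell$ be the rank of the map $z\mapsto\delta^i_w$. Then $\sum_{w\in E_i}r_w\ge\dim V$. By convexity,
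$$\mathbb P(\delta^i_w=0)=|\mathbb F|^{-r_w}\le1-r_w/\ell+2^{-t}.$$
Summing over $w\in E_i$ proves the lemma. ∎

Suppose the server sends $\Gamma X+z$. This is the honest answer for each database $X+\delta^i$. By Proposition 1, it deceives every pair $(w,S)$ that is isolated by some $E_i$ with $\delta^i_w\ne0$.

*Proof of Theorem 4(a) and the lower bound in 4(b).* Under $(W,S)$-privacy, take as the $E_i$ the complements of all $r=\binom KM$ side information sets. Lemma 5 gives
$$1-P_f\le\frac{(r-1)\big(\mathbb ED_Q-(K-M)\big)+K2^{-t}}{K-M}.$$
So a cost tending to $K-M$ forces $P_f\to1$.

Under $W$-privacy, let $E_1,\dots,E_r$ be independent copies of the set in Lemma 1. Put $\kappa_r=1-(1-1/n)^r\le r/n$.

A given pair is isolated by one copy with some probability $p\le1/n$. By concavity, it is isolated by at least one copy with probability $1-(1-p)^r\ge np\,\kappa_r$. Hence the user's pair is isolated by some $E_i$ with probability at least
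$$\kappa_r(1-5\eta)\ge\kappa_r-5r\eta/n .$$

Lemma 1 also gives $\mathbb E(D_q-|E_k|)\le2\eta g$. The head is uniform, so by Lemma 5 the probability that $\mathbf W\in E_i$ and $\delta^i_{\mathbf W}=0$ for some $i$ is at most $2r(r-1)\eta/n+r2^{-t}$.

Subtract this, average over $q$, and let $t\to\infty$. For every $r\ge1$ we obtain
$$\frac{D^{\rm lin}_W(\varepsilon)}g-1\ \ge\ \frac{n(\kappa_r-\varepsilon)}{r(2r+3)}. \tag{4}$$
Since $\kappa_r\to1$, this proves part (a).

For $1/n\le\varepsilon\le1/2$, take $r=\lceil2n\varepsilon\rceil$. Then $r\le3n\varepsilon$ and $2r+3\le9n\varepsilon$, while $\kappa_r\ge1-e^{-2\varepsilon}\ge5\varepsilon/4$. So the right side of (4) is at least $1/(108n\varepsilon)$. ∎

### B. Achievability for Linear Schemes

Let $n\mid K$ and $r=\lfloor n\varepsilon\rfloor\ge1$. Regard each message as a polynomial $X_i(u)$ of degree less than $r$ over a large field of characteristic two. Fix distinct field elements $\theta_1,\dots,\theta_K$.

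The query is a random partition into $n$-sets, one of which is the user's block, as in [1]. For each part $B$, the server sends
$$\sum_{i\in B}(u-\theta_i)X_i(u).$$
The user subtracts the known terms from the polynomial of its own part. If the result is divisible by $u-\theta_{\mathbf W}$, it outputs the quotient. Otherwise it rejects.

The cost is $g(1+1/r)\le g(1+2/(n\varepsilon))$. A nonzero error polynomial has degree at most $r$, so it vanishes at no more than $r$ of the $n$ points of a part. Hence $P_f\le r/n\le\varepsilon$, which completes Theorem 4(b). ∎

### C. Converse for Bounded Overhead

We use the induced matching theorem of Ruzsa and Szemerédi [14]: *for each constant $C$, a graph on $N$ vertices whose edge set is a union of at most $CN$ induced matchings has $o(N^2)$ edges.*

**Lemma 6.** *Suppose $n\mid K$ and $D_q<g+1$ in a $W$-private scheme. Then the blocks in the support of $\lambda_q$ form a partition of $[K]$.*

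*Proof.* Call a sequence of pairs in the support *fresh* if each head lies outside all earlier blocks. A fresh sequence is acyclic, so it has at most $g$ terms. It can be extended until its blocks cover $[K]$. Hence the blocks of any fresh sequence are pairwise disjoint.

Take a maximal fresh sequence. Its blocks $B_1,\dots,B_g$ partition $[K]$. Let $(w,S)$ be any pair in the support, with $w\in B_i$. Delete the $i$th pair from the sequence and append $(w,S)$. The result is fresh, so $S\cup\{w\}=B_i$. ∎

*Proof of Theorem 4(c).* Suppose $H(A)\le gt+c$ for a constant $c>0$, and fix $0<\gamma<1/2$. Since $D_q\ge g$ for all $q$, Markov's inequality gives $D_Qt\le gt+c/\gamma$ with probability at least $1-\gamma$.

Fix such a query. For large $t$, Lemma 6 applies. Label the indices so that $1$ and $2$ share a block, and let $F$ contain one index from each other block.

Put $Y=(X_3,\dots,X_K)$. The answer and the entries of $Y$ outside $F$ determine $X_F$. So $I(A;Y\mid Q=q)\ge(g-1)t$, and
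$$H(A\mid Y,Q=q)\le t+c/\gamma. \tag{5}$$

Let $N=2^t$. For each value of $Y$, color the edge $(x_1,x_2)$ of the complete bipartite graph $K_{N,N}$ by the honest answer. By correctness, every color class is a matching.

Let $R\le N$ be the size of the class containing the edge $(X_1,X_2)$. Then (5) says that $\mathbb E\log_2(N/R)\le c/\gamma$. Call a color *large* if it has at least $2^{-c/\gamma^2}N$ edges. The edge $(X_1,X_2)$ has a large color with probability at least $1-\gamma$. For each $Y$ there are at most $2^{c/\gamma^2}N$ large colors.

Call an edge *safe* if no color other than its own appears at both of its endpoints. In the graph of safe edges with large colors, each color class is an induced matching. By [14], this graph has $o(N^2)$ edges, uniformly in $Y$. So a uniform database gives an unsafe edge with probability at least $1-\gamma-o(1)$.

The server now flips one fixed bit of each message in $F$. The resulting database $(X_1,X_2,Y')$ is still uniform. If its edge is unsafe, there are $x_1'\ne X_1$ and $x'_2\ne X_2$ with
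$$f\big(q,(x_1',X_2,Y')\big)=f\big(q,(X_1,x_2',Y')\big).$$
The server sends this answer. By Proposition 1, it deceives the user whenever $\mathbf W\in F\cup\{1,2\}$, a set of $g+1$ indices. Thus
$$P_f\ge(1-2\gamma-o(1))\,\frac{g+1}K .$$
Since $\gamma$ can be arbitrarily small, the claim follows. ∎

## VII. Conclusion

Side information unknown to the server can shorten the download and check the answer at the same time. Under $(W,S)$-privacy, the smallest possible forgery probability is attained at the honest-server capacity. Under $W$-privacy with $(M+1)\mid K$, that capacity is kept exactly down to forgery probability $1/(M+1)$, which is within a factor $e$ of what any download can achieve.

Three questions remain open. For $M\ge2$, we have not determined $D_W(\varepsilon)$ below the threshold, and we do not know whether Theorem 2(b) holds without symmetry. The overhead needed at the threshold lies between $\omega(1)$ and $O(t/\log t)$ bits. Finally, our results do not cover interactive schemes, or privacy against a server that learns whether its answer was rejected.
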